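# Tight Lower Bounds for PAC Learning Using Winnow and Other Quasi-Additive Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Servedio proved that Winnow can require $\Omega(n\phi^n)$ updates, where $\phi$ is the golden ratio, to PAC learn a positive threshold function on $\{0,1\}^n$. We raise this bound to $n^n2^{-O(n)}$, which is optimal up to the factor $2^{O(n)}$. The new bound holds for every quasi-additive algorithm, that is, whenever each weight is an arbitrary nondecreasing function of its own update count. Hence no such algorithm improves on Winnow or Perceptron by more than a factor $2^{O(n)}$ in the worst case. We also answer a question of Servedio by showing that Winnow is not an efficient PAC learning algorithm under the uniform distribution on $\{0,1\}^n$. Even with parameters tuned to $n$ and $\epsilon$, it needs $(1/\epsilon)^{\frac12\log\log(1/\epsilon)-O(1)}$ updates. This follows from an extension of Håstad's lower bound on integer weights to weights drawn from arbitrary sets of real numbers.

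## 1 INTRODUCTION

Perceptron and Littlestone's Winnow algorithm [6, 7] are the best known members of a large family of on-line algorithms for learning linear threshold functions. An algorithm in this family keeps one counter per variable and obtains each weight by applying a monotone function to its counter. Grove, Littlestone and Schuurmans [2] called such algorithms *quasi-additive*. We ask how many updates they need in Valiant's PAC model [14] when the examples are boolean.

For Perceptron, lower bounds come from the size of integer weights. Håstad [4], for $n$ a power of two, and Alon and Vu [1], for all $n$, constructed threshold functions which need integer weights of size $n^{n/2}2^{-O(n)}$. The norm of the Perceptron hypothesis is $O(\sqrt{nT})$ after $T$ updates, so identifying these functions exactly takes $n^n2^{-O(n)}$ updates. This argument says nothing about Winnow, whose weights need not be integers and can reach $n^n$ after $O(n\log n)$ updates.

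The known bounds for Winnow are much smaller. Maass and Turán [8] proved a mistake bound of $2^{\Omega(n)}$ by comparing the number of reachable hypotheses with the number of threshold functions. Since there are only $2^{O(n^2)}$ threshold functions, that comparison cannot give more than $2^{O(n)}$. Servedio [12, 13], answering a question of Schmitt [11], gave the first lower bound in the PAC model. For each setting of Winnow's parameters he found a positive threshold function and a distribution on fewer than $5n$ examples for which $\Omega(n\phi^n)$ updates are needed. We know of no later improvement. He left open the behavior of Winnow under the uniform distribution, and in [13] he conjectured that no "local" algorithm learns threshold functions efficiently.

Our results are as follows. In Section 3 we prove a lower bound of $n^n2^{-O(n)}$ updates, using a distribution on at most $3n$ examples, for every quasi-additive algorithm. In Section 4 we check that Winnow, suitably tuned, never makes more than $n^{n+O(1)}$ updates. In Section 5 we prove a superpolynomial lower bound under the uniform distribution. That bound applies to any algorithm in which each weight can take only polynomially many values in polynomial time.

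Several ingredients come from earlier work. The recursion over subsets in Section 3.1 is a variant of those of Håstad [4] and Alon and Vu [1], written in the triangular basis used by Lindström [5]. Mixed-radix expansions have been used to prescribe a coordinate of the exact solution of a 0/1 linear system [3, Lemma 6.8]. We need a version which controls all approximate solutions. The idea of defeating Winnow by forcing a precise relation between weights is Servedio's [12], and the idea of counting reachable weights is due to Maass and Turán [8]. The main new step is to construct a sample on which a labelling and its opposite are both realizable, and to compare the runs of the algorithm on the two labellings. This comparison doubles the exponent that counting alone would give.

## 2 PRELIMINARIES

A pair $(w,\theta)\in R^n\times R$ *represents* the threshold function on $\{0,1\}^n$ whose value is $1$ if $w\cdot x\ge\theta$ and $-1$ otherwise. A threshold function is *positive* if it has a representation in which $\theta$ and all the $w_i$ are positive. We write $\log$ for the logarithm to base 2 and $[K]$ for $\{1,\dots,K\}$. When writing boolean vectors as sums, we identify a variable with its unit vector.

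### 2.1 QUASI-ADDITIVE ALGORITHMS

**Definition 1** *A* quasi-additive algorithm *is given by nondecreasing functions $\varphi_0,\dots,\varphi_n:Z\to R$. It keeps counters $z_0,\dots,z_n$, initially zero, and its hypothesis is*
$$w_i=\varphi_i(z_i)\quad(1\le i\le n),\qquad \theta=-\varphi_0(z_0).$$
*An* update *on the labelled example $\langle x,y\rangle$ adds $y\cdot(1,x)$ to the vector of counters. Each example received causes at most one update.*

We make no assumption about which examples cause updates, and the $\varphi_i$ need not be equal or efficiently computable. Winnow with start vector $w^I$, promotion factor $\alpha>1$ and threshold $\theta$ has $\varphi_i(z)=w_i^I\alpha^z$ and $\varphi_0\equiv-\theta$, and it updates on mistakes. Perceptron has $\varphi_i(z)=z$ for all $i$. Balanced Winnow and the $p$-norm algorithms [2] use the functions $\alpha^z-\alpha^{-z}$ and $\mathrm{sign}(z)|z|^{p-1}$.

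### 2.2 PAC LEARNING USING ON-LINE ALGORITHMS

As in [12], the algorithm is run on independent examples drawn from a distribution $\mathcal D$ and labelled by a target $f$. The *error* of a hypothesis $h$ is $\Pr_{x\in\mathcal D}[h(x)\ne f(x)]$. To be an efficient PAC learning algorithm, it must with probability $1-\delta$ reach a hypothesis of error less than $\epsilon$ within $\mathrm{poly}(n,1/\epsilon,1/\delta)$ examples. Our lower bounds hold for every sequence of examples from the support of $\mathcal D$. The confidence parameter therefore plays no role, and we reuse the letter $\delta$ below.

## 3 QUASI-ADDITIVE ALGORITHMS NEED $n^n2^{-O(n)}$ UPDATES

The main result of the paper is the following.

**Theorem 1** *There is an absolute constant $C$ such that the following holds for all sufficiently large $n$. For every quasi-additive algorithm there are a positive threshold function $f$ and a set $X\subseteq\{0,1\}^n$ with $|X|\le3n$ such that no sequence of at most $n^n2^{-Cn}$ updates on examples from $X$, labelled by $f$, produces a hypothesis which agrees with $f$ on $X$.*

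*In particular, under the uniform distribution on $X$ the algorithm needs more than $n^n2^{-Cn}$ updates to achieve error less than $\frac1{3n}$.*

The second statement follows from the first because each point of $X$ has probability at least $\frac1{3n}$; this device goes back to Pitt and Valiant [10].

The proof has three stages. We first build a 0/1 linear system whose approximate solutions have prescribed ratios between certain coordinates. We then convert the system into a labelled sample. Finally we compare two runs of the algorithm.

### 3.1 A BOOLEAN LINEAR SYSTEM WITH PRESCRIBED RATIOS

A *system* is a set of nonzero boolean vectors, which we call *relations*. A real vector $v$ is a *$\delta$-solution* if $|v\cdot\rho|\le\delta$ for every relation $\rho$.

Let $N$ be large. Identify each of the integers $0,\dots,N-1$ with the set of positions of the ones in its binary expansion, and call the resulting ordered family $\mathcal S$. Every proper subset of a set $S\in\mathcal S$ is an earlier member of $\mathcal S$. In particular $2^{|S|}\le N$.

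The $2N$ *core variables* are the pairs $(b,Z)$ with $b\in\{0,1\}$ and $Z\in\mathcal S$. For $S\in\mathcal S$, let $A^b_S$ be the indicator vector of $\{(b,Z):Z\supseteq S\}$, and let $P^b_S$ be the indicator vector of $\{(b,Z):|Z\cap S|\text{ is odd}\}$. The vectors $A_S^b$ form a triangular basis of $R^{2N}$. By the binomial theorem,
$$P^b_S=\sum_{\emptyset\ne S'\subseteq S}(-2)^{|S'|-1}A^b_{S'}.\tag{1}$$

List the pairs $(S,b)$ with $|S|\ge3$ in increasing order of $S$, putting $b=0$ before $b=1$. Let $L\le2N$ be the length of the list. If $(S,b)$ is the $i$-th pair, put
$$a_i=A^b_S,\qquad p_i=P^b_S,\qquad c_i=-(-2)^{|S|-1},$$
so that $4\le|c_i|\le N/2$. The *core system* has the following $2N-1$ relations:

- $A^b_S$, for $|S|\le2$ and $b\in\{0,1\}$;
- $p_i+a_{i+1}$, for $1\le i<L$.

The vectors $p_i+a_{i+1}$ are boolean because consecutive pairs in the list have different values of $b$.

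Our first lemma says that once an approximate solution starts to grow along $a_1,a_2,\dots$, it keeps growing.

**Lemma 1** *Let $\delta\ge0$, let $v$ be a $\delta$-solution of the core system, and put $V_i=v\cdot a_i$. Suppose that for some $i$ we have $V_i\ne0$, $|V_i|\ge9\delta$, and $|V_j|\le2^{j-i}|V_i|$ for all $j<i$. Then*
$$\frac12\le\frac{V_{l+1}}{c_lV_l}\le\frac32\qquad\text{for } i\le l<L.$$

**Proof:** We may assume $i<L$. Let $(S,b)$ be the $i$-th pair. We have $|V_{i+1}+v\cdot p_i|\le\delta$, and we expand $v\cdot p_i$ using (1).

The term $S'=S$ contributes $-c_iV_i$. The proper subsets with $|S'|\ge3$ contribute distinct terms among $V_{i-2},V_{i-4},\dots$, with coefficients of magnitude at most $|c_i|/2$. The subsets of size one or two contribute at most $|S|^2\delta$ in magnitude. Since $1+|S|^2\le3|c_i|$ for $|S|\ge3$,
$$|V_{i+1}-c_iV_i|\le|c_i|\left(\frac{|V_{i-2}|+|V_{i-4}|+\cdots}{2}+3\delta\right)\le|c_iV_i|\left(\frac16+\frac13\right).$$
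This is the claim for $l=i$. It gives $|V_{i+1}|\ge2|V_i|$, so the hypotheses hold with $i+1$ in place of $i$, and the lemma follows by induction. ■

Put $H=\prod_{i<L}(|c_i|/2)$. If $2^j\le N$, then bit $j$ equals one in at least $(N-2^j)/2$ of the integers $0,\dots,N-1$. Summing over $j$ gives $2\sum_{S\in\mathcal S}|S|\ge N\log N-2N$. Therefore
$$\log H\ \ge\ 2\sum_{S\in\mathcal S}(|S|-2)-\log N\ \ge\ N\log N-7N.\tag{2}$$

We next show that $O(\log N)$ further variables are enough to prescribe a ratio to within $2^{O(N)}/H$.

**Lemma 2** *Let $N$ be sufficiently large, let $B=\lfloor\log(2N^2)\rfloor+1$, and let $t_1,\dots,t_k\in[0,1]$. The core system can be extended by $k(3B+1)$ variables and equally many relations, with $k$ of the new variables designated as outputs $1,\dots,k$, so that:*

1. *the extended system has a $0$-solution $u$ with $u\cdot a_1=-1$;*
2. *if $\delta>0$ and $v$ is a $\delta$-solution with $v\cdot a_1\le-9\delta$, then there is a $\lambda\ge H\delta$ such that $|v_j-\lambda t_j|\le8^N\lambda/H$ for every output $j$.*

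**Proof:** We define $u$ on the core by its inner products with the basis vectors. Set $u\cdot A_S^b=0$ for $|S|\le2$, set $u\cdot a_1=-1$, and set $u\cdot a_{i+1}=-u\cdot p_i$ recursively, which is possible by (1).

Put $U_i=|u\cdot a_i|$ and $U=U_L$. Lemma 1 gives $U\ge H$ and $U_{i+1}\le NU_i$, and we have $U_1=1$. Fix $j$. Expanding $t_jU$ greedily, we obtain digits $m_i\in\{0,\dots,N\}$ with $|\sum_im_iU_i-t_jU|<1$. The integer vector
$$b^j=\sum_{i=1}^Lm_i\,\mathrm{sign}(u\cdot a_i)\,a_i$$
then satisfies $|u\cdot b^j-t_jU|<1$, and its entries have magnitude at most $2N^2<2^B$. Write $b^j=\sum_{l<B}2^l(b_l^+-b_l^-)$ with boolean vectors $b_l^\pm$.

The new relations evaluate $v\cdot b^j$ by Horner's rule. Introduce a variable $h_B$ and the relation $h_B$. For $l=B-1,\dots,0$, introduce variables $g_l,g_l',h_l$ and the relations
$$g_l+h_{l+1},\qquad g'_l+h_{l+1}+b_l^+,\qquad h_l+g_l+g'_l+b_l^-.$$
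Output $j$ is the variable $h_0$. Fresh variables are used for each $j$. Each new relation contains exactly one variable not seen before, so $u$ extends to a $0$-solution. This proves Part 1.

Now let $v$ be as in Part 2. Subtracting the first two relations from the third shows that $v\cdot h_l$ is within $3\delta$ of $v\cdot(2h_{l+1}+b_l^+-b_l^-)$. Hence
$$|v_j-v\cdot b^j|\le2^{B+2}\delta\le16N^2\delta.$$

Apply Lemma 1 with $i=1$ to both $v$ and $u$. It shows that $v\cdot a_L$ and $u\cdot a_L$ have the same sign, and that $\lambda=|v\cdot a_L|$ is at least $H\delta$. Thus $d=v-(\lambda/U)u$ is a $\delta$-solution with $d\cdot a_L=0$.

We claim that $|d\cdot a_i|<9\delta2^i$ for every $i$. Otherwise the first index at which this fails would satisfy the hypotheses of Lemma 1 for $d$, and we would have $d\cdot a_L\ne0$. It follows that $|d\cdot b^j|\le18N^24^N\delta$. Altogether,
$$|v_j-\lambda t_j|\le16N^2\delta+18N^24^N\delta+\frac\lambda U\le\frac{8^N\lambda}H$$
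for large $N$. ■

### 3.2 A SMALL SAMPLE WHICH PRESCRIBES THE WEIGHTS

From now on $r=\lceil\log n\rceil$. Given $t\in[0,1]^r$, we put $t_{r+1}=0$ and $t_{r+2}=1$.

**Definition 2** *Let $X\subseteq\{0,1\}^n$ and $y:X\to\{-1,1\}$. A pair $(v,\tau)$* fits *$(X,y)$ if $y(x)(v\cdot x-\tau)\ge0$ for all $x\in X$, and the inequality is strict for at least one $x$.*

Suppose that $y$ takes both values. If the hypothesis $(w,\theta)$ agrees with $y$ on $X$, then $(w,\theta)$ fits $(X,y)$. If it agrees with $-y$, then $(-w,-\theta)$ fits $(X,y)$.

**Lemma 3** *There is a constant $C_0>0$ such that the following holds for all sufficiently large $n$, with $\gamma=2^{C_0n}n^{-n/2}$. For each $t\in[0,1]^r$ there are a set $X_t\subseteq\{0,1\}^n$ of size at most $3n$ and a nonconstant labelling $y_t$ of $X_t$ such that:*

1. *there are positive threshold functions $f_t^+$ and $f_t^-$ which agree on $X_t$ with $y_t$ and $-y_t$ respectively;*
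2. *if $(v,\tau)$ fits $(X_t,y_t)$, then there are $\sigma\in R$ and $\lambda>0$ with*
$$|v\cdot x-\tau|\le\gamma\lambda\quad(x\in X_t),\qquad |v_j-\sigma-\lambda t_j|\le\gamma\lambda\quad(1\le j\le r+2).$$

**Proof:** Let $J=\lfloor\log n\rfloor+1$ and $K=60J+21$. We use three kinds of variables, and we give each variable a *mass*.

- The *main* variables are those of Lemma 2 applied to $t_1,\dots,t_{r+2}$. They have mass 1, and the outputs are $x_1,\dots,x_{r+2}$.
- For $0\le j<J$ there are three *padding* variables $\ell_j,\ell_j',\ell_j''$, each of mass $2^j$.
- For $j\in[K]$ there are two *switch* variables $e_j,e_j'$, each of mass 1.

This requires $2N+O(\log^2n)$ variables, so we can take $N=n/2-O(\log^2n)$. By (2) we then have $8^N/H\le\gamma$ for a suitable $C_0$. Any unused variables have mass 1 and are zero in all examples. Let $\mu$ be the vector of masses.

A *row* is a boolean vector on the main and padding variables whose total mass is $2^J$. Since $2^J>n$, every nonzero boolean vector $\rho$ on the main variables can be completed to a row $\bar\rho$ by adding some of $\ell_0,\dots,\ell_{J-1}$. Put $F_j=\sum_{j<i<J}\ell_i$. The *ordinary* rows are:

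- the rows $\bar\rho$, where $\rho$ is a relation of the system of Lemma 2;
- the $3J$ rows obtained by adding to some $F_j$ two of $\ell_j,\ell_j',\ell_j''$.

Fix one ordinary row $\rho_0$. For a row $\rho$ and a set $I\subseteq[K]$, let $(\rho,I)$ denote the example
$$\rho+\sum_{j\in I}e_j+\sum_{j\notin I}e'_j.$$
The sample $(X_t,y_t)$ is given by the following table.

| Row | Negative examples | Positive examples |
|---|---|---|
| each ordinary row | $I=\{1\}$ | $I=\{1,2\}$ |
| $\rho_0$ | every $I$ of size 1 | every $I$ of size 2 |
| $\bar a_1$ | $I=[K-1]$ | $I=[K]$ |

There are at most $2n+K^2\le3n$ examples.

To prove Part 1, let $q$ equal $(K-2)u$ on the main variables, 1 on each $e_j$, and 0 elsewhere. Then $q\cdot x=1$ on the negative examples and $q\cdot x=2$ on the positive examples, while $\mu\cdot x=2^J+K$ on all examples. For small $\xi>0$, the functions $f_t^\pm$ defined by
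$$(\mu\pm\xi q)\cdot x\ \ge\ 2^J+K\pm\tfrac32\xi$$
are as required.

To prove Part 2, let $\delta_j=v\cdot(e_j-e_j')$ and $\delta=\max_j\delta_j$. Every example belongs to a pair consisting of a negative example $(\rho,I)$ and a positive example $(\rho,I\cup\{j\})$. The two values of $v\cdot x$ differ by $\delta_j$ and have $\tau$ between them. Thus
$$|v\cdot x-\tau|\le\delta\qquad(x\in X_t),\tag{3}$$
and in particular $\delta>0$.

Put $\sigma=v\cdot\rho_0/2^J$ and $\tilde v=v-\sigma\mu$. Then $\tilde v\cdot\rho=v\cdot\rho-v\cdot\rho_0$ for every row $\rho$. If $\rho$ is ordinary, the values of $v\cdot x$ at $(\rho,\{1\})$ and $(\rho_0,\{1\})$ both lie in $[\tau-\delta,\tau]$. Hence
$$|\tilde v\cdot\rho|\le\delta\qquad\text{for every ordinary row }\rho.\tag{4}$$

Comparing $(\rho_0,\{i,j\})$ with $(\rho_0,\{l\})$, where $\delta_l=\delta$, shows that $\delta_i+\delta_j\ge\delta$ whenever $i\ne j$. Comparing $(\bar a_1,[K-1])$ with $(\rho_0,\{1,2\})$ now gives
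$$\tilde v\cdot\bar a_1\le-(\delta_3+\cdots+\delta_{K-1})\le-(30J+9)\delta.\tag{5}$$

It remains to remove the padding. Adding two of the three rows built from $F_j$ and subtracting the third, we get $|\tilde v\cdot(F_j+2\ell_j)|\le3\delta$ from (4). We have $F_{J-1}=0$ and $2F_{j-1}=F_j+(F_j+2\ell_j)$. Downward induction therefore gives $|\tilde v\cdot F_j|\le3\delta$, and so $|\tilde v\cdot\ell_j|\le3\delta$, for every $j$.

Put $\delta'=(3J+1)\delta$. By (4), the restriction of $\tilde v$ to the main variables is a $\delta'$-solution. By (5),
$$\tilde v\cdot a_1\le-(27J+9)\delta=-9\delta'.$$
Lemma 2 supplies $\lambda\ge H\delta'$ with $|v_j-\sigma-\lambda t_j|\le\gamma\lambda$ for each output $j$. Since $\delta\le\lambda/H\le\gamma\lambda$, the other assertion follows from (3). ■

We will let $t$ range over a finite grid. Put
$$s=\frac1{2r+2},\qquad Q=\left\lceil\frac s{12\gamma}\right\rceil,$$
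so that $n^{n/2}2^{-O(n)}\le Q\le n^{n/2}$. Let $\mathcal T$ be the set of the $Q^r$ vectors $t$ with
$$t_j\in\{2js+12\gamma i:\ 0\le i<Q\}\qquad(1\le j\le r).$$
Each $t_j$ lies in $[2js,(2j+1)s]$. Hence any two of $t_1,\dots,t_r$ differ by at least $s$.

**Lemma 4** *If $t\in\mathcal T$ and $(v,\tau)$ fits $(X_t,y_t)$, then the numbers $v_1,\dots,v_{r+2}$ determine $t$.*

**Proof:** By Lemma 3, for $j\le r$,
$$\left|\frac{v_j-v_{r+1}}{v_{r+2}-v_{r+1}}-t_j\right|\le\frac{4\gamma}{1-2\gamma}\le5\gamma.$$
Distinct possible values of $t_j$ are at least $12\gamma$ apart. ■

### 3.3 COMPARING TWO RUNS OF THE ALGORITHM

Lemma 4 already shows that the counters must range over about $1/\gamma$ values. To gain a second factor of $1/\gamma$, we show that quick convergence on both $y_t$ and $-y_t$ confines almost all output counters to short intervals, whose positions depend on a single real number.

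**Proof of Theorem 1:** Fix a quasi-additive algorithm and let
$$T=\lfloor2^{-5n}(s/\gamma)^2\rfloor=n^n2^{-O(n)}.$$
Call $t\in\mathcal T$ *easy* if, for each of the labellings $y_t$ and $-y_t$, some sequence of at most $T$ updates on $X_t$ produces a hypothesis which agrees with that labelling. If some $t$ is not easy, then $X_t$ and one of $f_t^\pm$ prove the theorem.

Let $t$ be easy. Choose two such sequences. Let $z,z'\in[-T,T]^{n+1}$ be their final counters, and let $(w,\theta)$ and $(w',\theta')$ be their final hypotheses. Both $(w,\theta)$ and $(-w',-\theta')$ fit $(X_t,y_t)$. Lemma 3 gives $\sigma,\sigma'$ and $\lambda,\lambda'>0$ such that, for every output $j$,
$$w_j=\sigma+\lambda(t_j+\varepsilon_j),\qquad -w_j'=\sigma'+\lambda'(t_j+\varepsilon'_j),\qquad|\varepsilon_j|,|\varepsilon_j'|\le\gamma.\tag{6}$$
Put $\Lambda=\lambda+\lambda'$.

We first show that the two runs end with nearby output counters. The vector $z-z'$ is a sum of at most $2T$ vectors $\pm(1,x)$ with $x\in X_t$. For each such $x$, Lemma 3 gives
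$$|(w\cdot x-\theta)-(w'\cdot x-\theta')|\le\gamma\Lambda.$$
Consequently
$$\sum_{i=0}^n\bigl(\varphi_i(z_i)-\varphi_i(z_i')\bigr)(z_i-z_i')\le2T\gamma\Lambda.\tag{7}$$
Every term on the left is nonnegative, because each $\varphi_i$ is nondecreasing.

By (6), the difference $d_j=w_j-w_j'$ is within $\gamma\Lambda$ of $\sigma+\sigma'+\Lambda t_j$. Any two of $d_1,\dots,d_r$ therefore differ by at least $(s-2\gamma)\Lambda>2s\Lambda/3$. Call $j\in[r]$ *good* if $|d_j|\ge s\Lambda/3$. At most one index in $[r]$ is not good, and (7) gives
$$|z_j-z_j'|\le G\quad\text{for every good }j,\qquad\text{where }G=6T\gamma/s.\tag{8}$$

Next we show that the number
$$\beta=\frac{\lambda'\sigma-\lambda\sigma'}\Lambda$$
lies strictly between $w_j$ and $w_j'$ for every good $j$. Consider the convex combination $\beta_j=(\lambda'w_j+\lambda w_j')/\Lambda$. Its distances from $w_j$ and $w_j'$ are $\lambda|d_j|/\Lambda$ and $\lambda'|d_j|/\Lambda$, and both are at least $\frac s3\min(\lambda,\lambda')$. When we substitute (6), the terms containing $t_j$ cancel, leaving
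$$|\beta_j-\beta|=\frac{\lambda\lambda'}\Lambda|\varepsilon_j-\varepsilon_j'|\le2\gamma\min(\lambda,\lambda').$$
Since $2\gamma<s/3$, the claim follows.

For $j\in[r]$, let $\zeta_j(\beta)$ be the largest integer $i\in[-T,T]$ with $\varphi_j(i)\le\beta$, or $-T-1$ if there is none. If $j$ is good, then $\zeta_j(\beta)$ lies between $z_j$ and $z_j'$. By (8),
$$|z_j-\zeta_j(\beta)|\le G.$$
The functions $\zeta_j$ do not depend on $t$. Each is nondecreasing and has at most $2T+1$ jumps. As $\beta$ ranges over $R$, the vector $(\zeta_1(\beta),\dots,\zeta_r(\beta))$ thus takes at most $r(2T+1)+1$ values.

We can now count the easy vectors $t$. By Lemma 4, the counters $z_1,\dots,z_{r+2}$ determine $t$. These counters are in turn determined by:

- the vector $(\zeta_1(\beta),\dots,\zeta_r(\beta))$;
- an index $j_0\in[r]$ such that all other indices in $[r]$ are good;
- the three counters $z_{j_0},z_{r+1},z_{r+2}$;
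- the $r-1$ differences $z_j-\zeta_j(\beta)$ for $j\in[r]\setminus\{j_0\}$.

The number of easy $t$ is therefore at most
$$2r^2(2T+1)^4(2G+1)^{r-1}.$$
For large $n$ we have $2r^2(2T+1)^4\le n^{4n}$, since $T\le2^{-5n}n^n$. We also have $G\le72\cdot2^{-5n}Q$ and $Q\ge2^{5n}$, so $2G+1\le2^{8-5n}Q$. As $r\ge\log n$, the fraction of $\mathcal T$ which is easy is at most
$$n^{4n}\,2^{-(5n-8)(r-1)}\le n^{-n/2}<1.\qquad■$$

The samples and targets in this proof do not depend on the algorithm. For random $t\in\mathcal T$ and a random choice of sign, the target $f_t^\pm$ is hard for any given algorithm with probability at least $\frac12-o(1)$. So choosing the start vector or the promotion factor at random does not avoid the lower bound.

## 4 WINNOW ATTAINS THE BOUND

The following upper bound shows that Theorem 1 is optimal up to the factor $2^{O(n)}$. It combines Littlestone's relative entropy analysis [7] with the classical bound on threshold weights [9]. We include the proof for completeness.

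**Theorem 2** *Let $M=(n+1)^{(n+1)/2}$. With $w^I=(1,\dots,1)$, $\theta=1$ and $\alpha=e^{1/(2M)}$, Winnow makes at most $4n(n+1)^{n+1}$ updates on any sequence of examples labelled by a positive threshold function.*

**Proof:** Let $f$ be the target. The nonnegative vectors $(v,\tau)$ with $f(x)(v\cdot x-\tau)\ge1$ for all $x$ form a nonempty polyhedron, and this polyhedron has a vertex. By Cramer's rule and Hadamard's inequality, $\tau\le M$ at a vertex. Also $\tau\ge1$, because $f(0)=-1$. Setting $u_i=\min(v_i/\tau,2)$, we obtain $f(x)(u\cdot x-1)\ge1/M$ for all $x$.

The potential
$$\Phi=\sum_{i=1}^n\left(u_i\ln\frac{u_i}{w_i}-u_i+w_i\right)$$
is nonnegative and is initially at most $n$. Let $\eta=1/(2M)$. On a mistake with label $y$ we have $y(w\cdot x-1)\le0$, so $\Phi$ changes by
$$-\eta y\,u\cdot x+(e^{\eta y}-1)\,w\cdot x\ \le\ -\eta y\,u\cdot x+e^{\eta y}-1\ \le\ -\frac\eta M+\eta^2=-\frac1{4M^2}.$$
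There are therefore at most $4nM^2$ mistakes. ■

While the error is at least $\epsilon$, each example causes an update with probability at least $\epsilon$. At $\epsilon=\frac1{3n}$, the expected number of examples is thus also at most $n^{n+O(1)}$, under every distribution.

## 5 WINNOW CANNOT LEARN POSITIVE HALFSPACES UNDER THE UNIFORM DISTRIBUTION

The distributions of Section 3 are concentrated near the target hyperplane. We now turn to the uniform distribution on $\{0,1\}^n$. Here we use nothing about the algorithm except the number of values available to each weight.

**Theorem 3** *There are constants $C_1$ and $k_0$ such that the following holds whenever $k_0\le k\le n$. Let $W_1,\dots,W_n$ be arbitrary sets of real numbers, each of size at most $k^{k/2}2^{-C_1k}$. Then there is a positive threshold function $f$, depending only on $x_1,\dots,x_k$, such that every hypothesis $(w,\theta)$ with $w\in W_1\times\cdots\times W_n$ and $\theta\in R$ has error at least $2^{-k}$ under the uniform distribution on $\{0,1\}^n$.*

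**Proof:** Carry out the construction of Section 3.2 on the first $k$ variables, so that $r=\lceil\log k\rceil$ and $Q\le k^{k/2}$. Choose $C_1$ so that $k^{k/2}2^{-C_1k}\le2^{-2k}Q$. Each $f_t^+$ is still positive as a function of $n$ variables, since the remaining variables can be given sufficiently small positive weights.

Suppose that $(w,\theta)$ has error less than $2^{-k}$ with respect to $f_t^+$. By averaging, there is a setting of $x_{k+1},\dots,x_n$ under which the error on $\{0,1\}^k$ is less than $2^{-k}$, and hence is zero. This setting changes only the threshold. So $(w_1,\dots,w_k)$, with a suitable threshold, fits $(X_t,y_t)$, and by Lemma 4 the weights $w_1,\dots,w_{r+2}$ determine $t$.

The number of $t\in\mathcal T$ for which such a hypothesis exists is therefore at most
$$(2^{-2k}Q)^{r+2}\le k^{-2k}\cdot k^k\cdot Q^r<|\mathcal T|.$$
Any other $t$ gives the required function $f=f_t^+$. ■

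For $k=n$, Theorem 3 says that a set of real numbers which can supply the weights of every threshold function has at least $n^{n/2}2^{-O(n)}$ elements. The bounds of [1, 4] concern the case of an interval of integers. The integers of magnitude at most $(n+1)^{(n+1)/2}$ always suffice [9], so no set of real weights is smaller than they are by more than a factor $2^{O(n)}$.

**Corollary 1** *There is a constant $\epsilon_0>0$ such that the following holds for $2^{-n}\le\epsilon\le\epsilon_0$. For every quasi-additive algorithm, even one chosen with knowledge of $n$ and $\epsilon$, there is a positive threshold function on which it needs at least*
$$(1/\epsilon)^{\frac12\log\log(1/\epsilon)-O(1)}$$
*updates to achieve error less than $\epsilon$ under the uniform distribution on $\{0,1\}^n$. In particular, Winnow is not an efficient PAC learning algorithm for positive threshold functions under this distribution.*

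**Proof:** During the first $T$ updates, $w_i$ lies in the set $W_i=\{\varphi_i(z):|z|\le T\}$, which has at most $2T+1$ elements. Apply Theorem 3 with $k=\lfloor\log(1/\epsilon)\rfloor$ and with the largest $T$ for which $2T+1\le k^{k/2}2^{-C_1k}$. ■

The bound is superpolynomial already at $\epsilon=1/n$. Its proof does not use monotonicity, and it allows the threshold to be chosen in any way. The same argument gives a bound of $(1/\epsilon)^{\Omega(\log\log(1/\epsilon))}$ whenever the first $T$ updates keep each weight in a set of $\mathrm{poly}(T)$ values which does not depend on the target. One such algorithm is Winnow with unrelated promotion and demotion factors.

## 6 CONCLUSION

The worst-case number of updates for optimally tuned Winnow is $2^{n\log n\pm O(n)}$, and no quasi-additive algorithm does better than this. We have not tried to determine the linear term in the exponent.

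Under the uniform distribution a larger gap remains. At $\epsilon=2^{-n}$, our bounds for Winnow are $n^{n/2}2^{-O(n)}$ and $n^{n+O(1)}$. The comparison in Section 3.3 does not carry over directly, because inequality (7) requires every example to lie near both hypothesis hyperplanes.

Our proofs also rely on the counters taking few values. They do not cover step sizes which vary freely with time, and they establish the conjecture of [13] only for the classes of algorithms treated here. We do not know whether varying step sizes can reduce the exponent in Theorem 1.
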